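# Approximate Common Solutions to Variational Inequalities: A Sharp Threshold and the Exact Exponential Cost of Crossing It

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Common Solutions to Variational Inequalities Problem (CSVIP) for systems that are only approximately consistent: some point of norm at most $R$ has root-mean-square residual at most $\delta$, where $0<\delta\le R/2$. For two or more inverse strongly monotone mappings, we find a sharp threshold at the accuracy $\varepsilon_*=\sqrt{\delta^2+2\delta R}$. Every accuracy above $\varepsilon_*$ is reached with a number of evaluations independent of the dimension $d$. Every fixed accuracy strictly between $\delta$ and $\varepsilon_*$ requires $s^{-d+o(d)}$ evaluations, even with randomization, and this many suffice. We determine the number $s\in(0,1)$ exactly. Going below the same threshold is NP-hard for mappings computable in polynomial time. Neither a single variational inequality nor the convex feasibility problem has such a threshold. For monotone Lipschitz mappings we locate the threshold up to a factor $1+O(\delta/R)$.

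**Keywords:** Common fixed point · Inconsistent system · Nonexpansive mapping · Oracle complexity · Variational inequality

**2020 MSC:** 47H05 · 47H09 · 47J20 · 65K15 · 68Q17

## 1 Introduction

In this paper we study approximate solutions of the *Common Solutions to Variational Inequalities Problem* (CSVIP) of Censor, Gibali, Reich and Sabach [5]. For single-valued mappings $A_i$ and closed convex sets $K_i$, the CSVIP asks for $x^*\in\bigcap_{i=1}^N K_i$ with $\langle A_i(x^*),x-x^*\rangle\ge0$ for all $x\in K_i$ and all $i$. We consider the following version.

**Problem 1.1** *Let $K_1,\dots,K_N$ be nonempty, closed and convex subsets of a real Hilbert space $\mathcal H$, and let $A_1,\dots,A_N:\mathcal H\to\mathcal H$ be $\alpha$-inverse strongly monotone. Put*

$$T_i:=P_{K_i}(I-2\alpha A_i),\qquad \rho(x):=\Big(\frac1N\sum_{i=1}^N\|x-T_i(x)\|^2\Big)^{1/2}.\tag{1.1}$$

*Given that $\rho(z)\le\delta$ for some unknown $z$ with $\|z\|\le R$, find a point $x\in\mathcal H$ with $\rho(x)\le\varepsilon$.*

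The zeros of the *residual* $\rho$ are the common solutions, so $\delta=0$ corresponds to the consistency assumption of [5]. Since the $N$ inequalities are unrelated, arbitrarily small errors in the data can destroy this assumption. If each $A_i$ is perturbed by at most $\delta/(2\alpha)$, then a former common solution is only guaranteed to satisfy $\rho\le\delta$. We ask which accuracies $\varepsilon$ remain within reach.

The CSVIP unifies two classical problems. For both of them, every $\varepsilon>\delta$ is reached at a cost independent of the dimension.

**Example 1.2** ***A single variational inequality.*** Let $N=1$, $\mu>0$ and $r:=I-T_1$. The contraction $T_1/(1+\mu)$ has a fixed point $p$, and $r(p)=-\mu p$. Monotonicity of $r$ gives $\langle r(p)-r(z),r(p)+\mu z\rangle\le0$. Hence $\rho(p)\le\delta+\mu R$.

**Example 1.3** ***Convex feasibility.*** If all $A_i=0$, then $\rho^2/2$ is convex and has a nonexpansive gradient. Thus $k$ gradient steps from the origin give $\rho^2\le\delta^2+R^2/k$.

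The next example indicates why the CSVIP is different.

**Example 1.4** ***Global minimization.*** Let $0<\lambda<1$ and let $h:\mathbb R^{d-1}\to\mathbb R$ be any function with Lipschitz constant $\sqrt{1-\lambda^2}$. The two mappings $T_\pm(y,t):=(\lambda y,\pm h(y))$ are nonexpansive, so they have the form (1.1) (see Remark 2.1). Their residual satisfies

$$\rho(y,t)^2=(1-\lambda)^2\|y\|^2+t^2+h(y)^2 .$$

Take $1-\lambda$ of order $\delta/R$. On the ball of radius $R$, the first term is then of order $\delta^2$, while $h$ can have arbitrary nonconvex oscillations of order $\sqrt{\delta R}$.

Our goal is to determine how large this obstruction is. Let $N\ge2$ and $0<\delta\le R/2$, and put

$$\varepsilon_*:=\sqrt{\delta^2+2\delta R}.\tag{1.2}$$

We prove the following.

* Every accuracy $\varepsilon>\varepsilon_*$ is reached by iterating one contraction, in any Hilbert space (Theorem 3.4(i)).
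* For fixed $\delta<\varepsilon<\varepsilon_*$, the optimal number $Q_d$ of evaluations in $\mathbb R^d$ satisfies $Q_d^{1/d}\to1/s$, where $s\in(0,1)$ solves an explicit scalar equation (Theorem 3.4(ii)). The upper bound is deterministic, and the lower bound holds for all randomized methods. Moreover,
$$\frac{\varepsilon_*}{\varepsilon}\le\frac1s\le\frac{\sqrt{2\delta R}}{\varepsilon-\delta}.\tag{1.3}$$
* For fixed rational $R$, $\delta$ and $\varepsilon<\varepsilon_*$, the problem is NP-hard for two piecewise affine mappings given by polynomial-time programs (Theorem 4.1).

For instance, if $R=1$ and $\delta=10^{-6}$, then $\varepsilon_*\approx1.4\cdot10^{-3}$. Halving this residual has exponential cost, with a base between $2$ and $2.003$.

The paper is organized as follows. Subsection 1.1 discusses earlier work, and Section 2 collects our tools. Section 3 contains the algorithm and the main theorem, which is proved through five claims. Section 4 treats NP-hardness. Section 5 deals with monotone Lipschitz mappings, set-valued mappings, common minimizers and linear programs.

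### 1.1 Relation with previous work

1. The strong convergence theorem of [5] assumes that a common solution exists. So do the convergence theorems for the alternating method of [4] and the hybrid methods of [12].

2. Inconsistent convex feasibility problems have a well-developed theory based on minimizing the convex function $\rho^2$; see Combettes [7] and the review of Censor and Zaknoon [6]. Our lower bounds show that this approach has no efficient extension to the CSVIP.

3. For one nonexpansive or monotone Lipschitz mapping, dimension-free residual bounds and their optimality are studied by Diakonikolas [8] and by Park and Ryu [17]. Jang and Ryu [14] consider higher-order oracles. The exponential lower bounds of Hirsch, Papadimitriou and Vavasis [13] concern Lipschitz constants greater than one. Here every mapping is nonexpansive, and the difficulty comes from asking for a common point.

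4. In Hilbert space, convex combinations of $\delta$-approximate fixed points in a ball of radius $R$ have residual $O(\sqrt{\delta R})$; see Bruck [3] for the general convex approximation property. This suggests the order of (1.2), but gives no algorithmic lower bound. Thresholds for minimizing approximately convex functions were found by Risteski and Li [18]. Those thresholds depend on the dimension.

5. We use Browder's regularization [2] and the method of hiding a random region, familiar from Nemirovsky and Yudin [16]. Dobzinski and Vondrák [9] used list-decodable codes to convert query lower bounds into computational hardness, and Section 4 follows that idea.

To our knowledge, neither the threshold (1.2) nor the exponential rate below it has appeared before.

## 2 Preliminaries

We write $P_K$ for the metric projection onto $K$. A mapping $A$ is *$\alpha$-inverse strongly monotone* if $\langle A(x)-A(y),x-y\rangle\ge\alpha\|A(x)-A(y)\|^2$ for all $x,y$. This is equivalent to nonexpansiveness of $I-2\alpha A$. We refer to [1] for such standard facts.

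**Remark 2.1** The mappings $T_i$ in (1.1) are nonexpansive. Conversely, any nonexpansive $T_i:\mathcal H\to\mathcal H$ is obtained from $K_i=\mathcal H$ and $A_i=(I-T_i)/(2\alpha)$. We therefore call any $N$-tuple of nonexpansive mappings a *system*.

Put $\bar T:=\frac1N\sum_iT_i$, $r:=I-\bar T$ and $v(x):=(\bar T(x)-T_i(x))_{i=1}^N$. On $\mathcal H^N$ we use the norm $\|v\|^2=\frac1N\sum_i\|v_i\|^2$. The function $\rho$ is $2$-Lipschitz, and

$$\rho(x)^2=\|r(x)\|^2+\|v(x)\|^2.\tag{2.1}$$

Averaging the inequalities $\|T_i(x)-T_i(z)\|^2\le\|x-z\|^2$ gives

$$\|r(x)-r(z)\|^2+\|v(x)-v(z)\|^2\le2\langle r(x)-r(z),x-z\rangle.\tag{2.2}$$

**Definition 2.2 (Query complexity)** *A* query *at $x$ returns $T_1(x),\dots,T_N(x)$. A method chooses its queries and its output adaptively, possibly at random, and knows $R$, $\delta$ and $\varepsilon$. We denote by $Q_d(\varepsilon)$ the least $k$ for which some method with at most $k$ queries solves every instance of Problem 1.1 in $\mathbb R^d$ with probability at least $1/2$.*

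**Definition 2.3 (The accuracy curve)** *Let $0<\delta\le R/2$. For $0\le\beta\le\delta$, put $\gamma:=\sqrt{\delta^2-\beta^2}$ and $D:=\sqrt{2\beta R-\beta^2}$. For $0\le s\le1$, define*

$$E(s):=\max_{0\le\beta\le\delta}\sqrt{(1-s^2)\beta^2+(\gamma+sD)^2}.\tag{2.3}$$

**Claim 2.4** *The function $E$ is continuous and strictly increasing, with $E(0)=\delta$ and $E(1)=\varepsilon_*$. It satisfies $s\varepsilon_*\le E(s)\le\delta+s\sqrt{2\delta R}$.*

**Proof.** Expanding the square, we get

$$E(s)^2=\delta^2+2\max_{0\le\beta\le\delta}\big[s\gamma D+s^2\beta(R-\beta)\big].\tag{2.4}$$

This gives continuity, strict monotonicity, the value $E(0)$ and the upper bound. Next,

$$(\gamma+D)^2+R^2=\|(D,R-\beta)+(\gamma,\beta)\|^2\le(R+\delta)^2,$$

with equality for $\beta=\delta R/(R+\delta)$. Hence $E(1)=\varepsilon_*$. The lower bound follows from $\gamma+sD\ge s(\gamma+D)$. ■

We use three known results.

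* **Extension** (Kirszbraun [15]). A nonexpansive mapping from a subset of one Euclidean space into another has a nonexpansive extension to the whole space.
* **Covering** (Rogers [19]). There is an absolute constant $C$ such that, for $0<s<1$, a ball of radius $M$ in $\mathbb R^d$ is covered by at most $Cd^{5/2}s^{-d}$ balls of radius $sM$. (For small $d$, a volume argument suffices.) By projecting, we may take the centers in the original ball.
* **List decoding** (Guruswami and Sudan [11]). For each fixed $\eta>0$ there are polynomial-time computable codes $\mathcal C:\{0,1\}^\ell\to\{-1,1\}^n$, with $n$ polynomial in $\ell$, having the following property. Given $\xi\in\{-1,1\}^n$, all $a$ with $\langle\mathcal C(a),\xi\rangle\ge\eta n$ can be listed in deterministic polynomial time.

**Claim 2.5** *Let $\omega$ be uniformly distributed on the unit sphere of $\mathbb R^n$, $n\ge2$. For $0<s<1$ and any $y\in\mathbb R^n$,*

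$$\Pr\big(\langle y,\omega\rangle>\sqrt{1-s^2}\,\|y\|\big)\le\tfrac12s^{n-1}.$$

**Proof.** We may assume that $\|y\|=1$. The variable $1-\langle y,\omega\rangle^2$ has density $c_nw^{(n-3)/2}(1-w)^{-1/2}$ on $(0,1)$. By symmetry and a change of variable, the probability equals

$$\tfrac12s^{n-1}\int_0^1c_nw^{(n-3)/2}(1-s^2w)^{-1/2}\,dw,$$

and the integral is at most $1$. ■

**Claim 2.6** *Suppose that a reference system has $\rho>\varepsilon$ everywhere. Let a family of instances be indexed by a random parameter $\omega$, and suppose that instance $\omega$ agrees with the reference system outside a set $U_\omega$. Assume that $\{(x,\omega):x\in U_\omega\}$ is measurable and that $\Pr(x\in U_\omega)\le p$ for every $x$. If a method with at most $k$ queries succeeds on every instance with probability at least $1/2$, then $(k+1)p\ge1/2$.*

**Proof.** Run the method on the reference system, and consider its queries together with its output. By Fubini's theorem, there is an $\omega$ for which the probability that one of these points lies in $U_\omega$ is at most $(k+1)p$. If none of them does, then the run on instance $\omega$ is identical, and its output has residual greater than $\varepsilon$. ■

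## 3 The algorithm and its optimality

Our algorithm solves one regularized problem for each pair in a prescribed list.

**Algorithm 3.1**

**Initialization:** *Select an integer $k$ and a finite list $\mathcal L$ of pairs $(\mu,m)$, each consisting of a number $\mu>0$ and an* anchor *$m\in\mathcal H$.*

**Iterative step:** *For each pair, start from $x^0=0$ and calculate*

$$x^{n+1}=\frac{\bar T(x^n)+\mu m}{1+\mu},\qquad n=0,\dots,k-1.\tag{3.1}$$

**Output:** *Among the final points $x^k$, return one with the smallest residual.*

The algorithm makes at most $(k+1)|\mathcal L|$ queries. The mapping in (3.1) is a contraction, and its fixed point $p=p(\mu,m)$ satisfies

$$r(p)=\mu(m-p),\qquad \rho(x^k)\le\rho(p)+2(1+\mu)^{-k}\|p\|.\tag{3.2}$$

We work under the following conditions.

**Condition 3.2** *We have $N\ge2$ and $0<\delta\le R/2$.*

**Condition 3.3** *There is a point $z$ with $\|z\|\le R$ and $\rho(z)\le\delta$.*

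**Theorem 3.4** *Assume Conditions 3.2 and 3.3.*

*(i) In any Hilbert space, Algorithm 3.1 with the single pair $(\delta/R,0)$ gives*

$$\rho(x^k)\le\varepsilon_*+3R(1+\delta/R)^{-k}.$$

*(ii) Let $\delta<\varepsilon<\varepsilon_*$, and let $s_\varepsilon\in(0,1)$ be the solution of $E(s)=\varepsilon$. Then $Q_d(\varepsilon)\ge s_\varepsilon^{-(d-3)}-1$ for all $d\ge4$, and*

$$\lim_{d\to\infty}Q_d(\varepsilon)^{1/d}=\frac1{s_\varepsilon}.\tag{3.3}$$

*Algorithm 3.1, with suitable lists, attains this exponential rate.*

**Proof.** We divide the proof into five claims.

**Claim 3.5** *The point $p=p(\delta/R,0)$ satisfies $\rho(p)\le\varepsilon_*$ and $\|p\|\le\sqrt2R$.*

**Proof.** Put $\lambda:=R/(R+\delta)$ and $y:=\bar T(p)$, so that $p=\lambda y$. By nonexpansiveness and the triangle inequality in $\mathcal H^N$,

$$\|y-z\|^2+\|v(p)\|^2=\frac1N\sum_i\|T_i(p)-z\|^2\le(\|p-z\|+\delta)^2\le\frac{\|\lambda y-z\|^2}{\lambda}+\frac{\delta^2}{1-\lambda}.$$

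The terms containing $\langle y,z\rangle$ cancel, and we are left with

$$(1-\lambda)\|y\|^2+\|v(p)\|^2\le\frac{1-\lambda}{\lambda}R^2+\frac{\delta^2}{1-\lambda}=\varepsilon_*^2 .$$

Since $r(p)=-(1-\lambda)y$, (2.1) gives $\rho(p)\le\varepsilon_*$. Also,

$$\|p\|^2\le\frac{\lambda^2\varepsilon_*^2}{1-\lambda}=R^2\,\frac{2R+\delta}{R+\delta}\le2R^2.\qquad■$$

Together with (3.2), this proves (i). The next claim identifies the anchors that do better.

**Claim 3.6** *Let $q\ge0$, $0<\tau<1$ and $\mu:=1/(q+\tau)$. Put $b:=r(z)$ and $\beta:=\|b\|$. For every anchor $m$, the point $p=p(\mu,m)$ satisfies*

$$\rho(p)^2\le\beta^2+\frac{\delta^2-\beta^2}{1-\tau}+\frac{\|m-z-qb\|^2}{\tau(2q+1+\tau)}.\tag{3.4}$$

**Proof.** Let $u:=r(p)-b$ and $e:=m-z-qb$. By (3.2),

$$p-z=e-\tau b-(q+\tau)u .$$

Substituting this into (2.2), we obtain

$$\|v(p)-v(z)\|^2\le2\langle u,e\rangle-2\tau\langle u,b\rangle-(2q+2\tau+1)\|u\|^2 .$$

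Since $\|v(z)\|^2\le\delta^2-\beta^2$, we also have

$$\|v(p)\|^2\le\frac{\delta^2-\beta^2}{1-\tau}+\frac{\|v(p)-v(z)\|^2}{\tau}.$$

Now add $\|r(p)\|^2=\beta^2+2\langle u,b\rangle+\|u\|^2$. The terms containing $\langle u,b\rangle$ cancel, so

$$\rho(p)^2\le\beta^2+\frac{\delta^2-\beta^2}{1-\tau}+\frac{2\langle u,e\rangle-(2q+1+\tau)\|u\|^2}{\tau}.$$

Maximizing the right-hand side over $u$ gives (3.4). ■

**Claim 3.7** *If $0<s<1$ and $E(s)<\varepsilon$, then Algorithm 3.1 can reach accuracy $\varepsilon$ in $\mathbb R^d$ with at most $C'd^{5/2}s^{-d}$ queries, where $C'$ depends only on $s,\varepsilon,\delta,R$.*

**Proof.** Fix $\varepsilon_1\in(E(s),\varepsilon)$. Call a triple $(q,\tau,M)$, with $q\ge0$ and $0<\tau<1$, *good for* $\beta\in[0,\delta]$ if

$$M>R+q\beta\quad\text{and}\quad\Phi:=\beta^2+\frac{\delta^2-\beta^2}{1-\tau}+\frac{s^2M^2}{\tau(2q+1+\tau)}<\varepsilon_1^2.\tag{3.5}$$

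We first show that every $\beta$ has a good triple. For $\beta=0$, take $M=2R$, then $\tau$ small, and then $q$ large. For $\beta>0$, take $q=R/\beta-1-\tau$, which is positive by Condition 3.2. At $M=R+q\beta=2R-(1+\tau)\beta$ we have $2q+1+\tau=M/\beta$. In the notation of Definition 2.3, this gives

$$\Phi=(1-s^2)\beta^2+\frac{\gamma^2}{1-\tau}+\frac{s^2D^2}{\tau}.$$

The infimum over $\tau\in(0,1)$ is $(1-s^2)\beta^2+(\gamma+sD)^2\le E(s)^2$. A suitable $\tau$ and a slightly larger $M$ therefore satisfy (3.5).

The inequalities (3.5) are strict and continuous in $\beta$. By compactness, some finite set of triples contains a good triple for every $\beta\in[0,\delta]$. This set does not depend on $d$ or $N$.

For each of these triples, cover the ball $\{\|m\|\le M\}$ by at most $Cd^{5/2}s^{-d}$ balls of radius $sM$. For every center $m$, put the pair $(1/(q+\tau),m)$ into $\mathcal L$.

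Consider a triple that is good for $\beta=\|r(z)\|$. Since $\|z+qr(z)\|\le M$, one of its anchors is within distance $sM$ of $z+qr(z)$. For this anchor, Claim 3.6 gives $\rho(p)<\varepsilon_1$. Finally, $\|\bar T(0)\|\le2R+\delta$, and hence $\|p\|\le M+(2R+\delta)/\mu$. By (3.2), a number $k$ independent of $d$ and $N$ gives $\rho(x^k)\le\varepsilon$. ■

We now construct the systems that show that this is optimal.

**Claim 3.8** *Let $0<s<1$ and $c:=\sqrt{1-s^2}$. There are nonexpansive mappings $G_0$ and $G_\omega$ from $\mathbb R^n$ to $\mathbb R^n\times\mathbb R$, where $\omega$ ranges over the unit sphere, such that*

*(a) $\|G_0(y)-(y,0)\|\ge E(s)$ for all $y$;*

*(b) $\|G_\omega(R\omega)-(R\omega,0)\|=\delta$;*

*(c) $G_\omega(y)=G_0(y)$ whenever $\langle y,\omega\rangle\le c\|y\|$.*

**Proof.** Let $\beta$ attain the maximum in (2.4). The derivative of the maximized function tends to $+\infty$ at $0$ and to $-\infty$ at $\delta$. Hence $0<\beta<\delta$, and stationarity gives

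$$\beta D^2=\gamma^2(R-\beta)+s\gamma D(R-2\beta)\le(R-\beta)(\gamma+sD)^2 .$$

As $D^2\ge2\beta(R-\beta)$, it follows that $\gamma+sD\ge\beta$. Set

$$\phi_0:=c\beta,\quad\psi_0:=\gamma+sD,\quad\kappa:=\frac{\phi_0}{\psi_0},\quad a_0:=c(R-\beta)+\kappa\gamma,\quad\nu:=\frac{\phi_0}{a_0}.$$

Then $\phi_0^2+\psi_0^2=E(s)^2$, $0<\kappa\le1$ and $0<\nu\le\beta/(R-\beta)\le1$. In particular,

$$\nu(1+\kappa^2)\le2.\tag{3.6}$$

Let $P$ be the projection onto the ball $\{\|y\|\le a_0\}$, and define

$$\phi(y):=\nu\|Py\|,\qquad\psi(y):=\psi_0+\kappa(\phi_0-\phi(y)),\qquad G_0(y):=(y-\nu Py,\ \psi(y)).$$

Since $P$ is firmly nonexpansive,

$$\|G_0(y)-G_0(y')\|^2\le\|y-y'\|^2-\nu\big(2-\nu(1+\kappa^2)\big)\|Py-Py'\|^2 .$$

So $G_0$ is nonexpansive by (3.6). We have $\|G_0(y)-(y,0)\|^2=\phi^2+\psi^2$ and $\phi_0\phi+\psi_0\psi=E(s)^2$. Thus (a) follows from the Cauchy–Schwarz inequality.

Define $G_\omega:=G_0$ on the set in (c), and put $G_\omega(R\omega):=((R-\beta)\omega,\gamma)$. Then (b) holds. By Kirszbraun's theorem, it remains to show that

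$$\Delta:=\|G_0(y)-G_\omega(R\omega)\|^2-\|y-R\omega\|^2\le0$$

for every $y$ in that set. Write $a:=\|y\|$ and $\langle y,\omega\rangle=c'a$ with $c'\le c$. Expanding, we get

$$\Delta=\phi^2-2a\phi+(\psi-\gamma)^2-D^2+2c'\big[a\beta+(R-\beta)\phi\big].$$

The bracket is nonnegative, so

$$\Delta\le\phi^2+(\psi-\gamma)^2-D^2+2a(\phi_0-\phi)+2c(R-\beta)\phi.\tag{3.7}$$

If $a\ge a_0$, then $(\phi,\psi)=(\phi_0,\psi_0)$, and the right-hand side of (3.7) equals

$$c^2\big[\beta^2-D^2+2\beta(R-\beta)\big]=0.$$

If $a<a_0$, put $w:=\nu(a_0-a)$, so that $\phi=\phi_0-w$ and $\psi=\psi_0+\kappa w$. By the identity just used and $\kappa\psi_0=\phi_0$, the right-hand side of (3.7) equals

$$(1+\kappa^2)w^2+2w\big[a-c(R-\beta)-\kappa\gamma\big]=\Big(1+\kappa^2-\frac2\nu\Big)w^2 .$$

This is nonpositive by (3.6). ■

**Claim 3.9** *If $0<s<1$, $E(s)>\varepsilon$ and $d\ge4$, then $Q_d(\varepsilon)\ge s^{-(d-3)}-1$.*

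**Proof.** Write $x=(y,t)\in\mathbb R^{d-2}\times\mathbb R^2$. Choose unit vectors $w_1,\dots,w_N\in\mathbb R^2$ whose sum is zero. To a nonexpansive mapping $G=(S,h):\mathbb R^{d-2}\to\mathbb R^{d-2}\times\mathbb R$ we associate the system

$$T_i(y,t):=(S(y),\,h(y)w_i).\tag{3.8}$$

Each $T_i$ is nonexpansive, and $\rho(y,t)^2=\|G(y)-(y,0)\|^2+\|t\|^2$.

Apply this to the mappings of Claim 3.8. The system of $G_0$ has $\rho\ge E(s)>\varepsilon$ everywhere. The system of $G_\omega$ satisfies $\|z-T_i(z)\|=\delta$ for all $i$ at $z=(R\omega,0)$. The two systems agree outside $U_\omega:=\{(y,t):\langle y,\omega\rangle>c\|y\|\}$. By Claim 2.5, we may apply Claim 2.6 with $p=s^{d-3}/2$. ■

Letting $s\uparrow s_\varepsilon$ in Claim 3.7 and $s\downarrow s_\varepsilon$ in Claim 3.9 proves (ii). This completes the proof of Theorem 3.4. ■

The bounds (1.3) follow from Claim 2.4. We note two further consequences.

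First, the lower bound persists if a query may return the resolvents of the mappings $\xi(I-T_i)$ at a point, for any chosen $\xi>0$. For the systems (3.8), these resolvents have a common first component. If, for the reference system, that component lies outside the hidden cone, then uniqueness of resolvents shows that instance $\omega$ gives the same answer. The proof of Claim 2.6 then applies unchanged.

Second, the threshold is the same when every single residual is required to be small.

**Corollary 3.10** *Assume Condition 3.2, and replace $\rho$ by $\max_i\|x-T_i(x)\|$ throughout Problem 1.1. The lower bound of Theorem 3.4(ii) remains valid. Every $\varepsilon>\varepsilon_*$ is reached with at most $1+R^2/(\tau\varepsilon)^2$ queries, where $\tau:=(1-\varepsilon_*^2/\varepsilon^2)/2$.*

**Proof.** The instances of Claim 3.9 satisfy the new hypothesis, and the new residual dominates $\rho$. This gives the lower bound.

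For the upper bound, start at $x=0$. As long as some $u=x-T_i(x)$ has $\|u\|>\varepsilon$, replace $x$ by $x-\tau u$. If $\|x-z\|\le R$, then $\|x-u-z\|\le\|x-z\|+\delta$ implies

$$2\langle u,x-z\rangle\ge\|u\|^2-\varepsilon_*^2\ge2\tau\|u\|^2 .$$

So each step decreases $\|x-z\|^2$ by more than $\tau^2\varepsilon^2$. ■

## 4 Computational hardness

The threshold remains in place when the method has a complete description of the mappings.

**Theorem 4.1** *Fix positive rational numbers $R$, $\delta$ and $\varepsilon<\varepsilon_*$. From a Boolean formula one can construct, in polynomial time, programs for two nonexpansive piecewise affine mappings $T_\pm$ on a Euclidean space. The programs evaluate $T_\pm$ exactly at rational points in polynomial time, and the following hold.*

*(a) If the formula is satisfiable, then $\|z-T_\pm(z)\|\le\delta$ for some $z$ with $\|z\|\le R$.*

*(b) Otherwise, $\rho>\varepsilon$ everywhere.*

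*Hence distinguishing these two cases is NP-hard.*

**Proof.** Let $\lambda:=R/(R+\delta)$, so that $\sqrt{1-\lambda^2}\,(R+\delta)=\varepsilon_*$. Choose rational numbers $\sigma,\eta\in(0,1)$ with

$$\lambda^2+\sigma^2\le1,\qquad\sigma\big(\delta+(1-\eta)R\big)>\varepsilon .$$

Let $\mathcal C$ be the code of Section 2 for this $\eta$, applied to truth assignments $a$. Let $c_a\in\mathbb R^{n^2}$ be the unit vector formed by $n$ copies of $\mathcal C(a)/n$. Let $P$ be the projection onto the cube $[-R/n,R/n]^{n^2}$. Define

$$f(y):=\max\big(\{\eta R\}\cup\{\langle Py,c_a\rangle: a\text{ satisfies the formula}\}\big),$$

$$T_\pm(y,t):=\big(\lambda y,\ \pm\sigma(\delta+R-f(y))\big).$$

The function $f$ is $1$-Lipschitz and piecewise affine, so $T_\pm$ are nonexpansive and piecewise affine.

If $a$ satisfies the formula, then $f(Rc_a)=R$. At $z=(Rc_a,0)$, both squared residuals equal

$$(1-\lambda)^2R^2+\sigma^2\delta^2=(\lambda^2+\sigma^2)\delta^2\le\delta^2.$$

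If the formula is unsatisfiable, then $f\equiv\eta R$, and $\rho\ge\sigma(\delta+(1-\eta)R)>\varepsilon$.

It remains to evaluate $f$. Let $\bar y\in[-1,1]^n$ be the average of the $n$ blocks of $(n/R)Py$. Then $\langle Py,c_a\rangle=(R/n)\langle\bar y,\mathcal C(a)\rangle$. For $\theta\in[-1,1]$, let $\xi^\theta$ be the sign vector whose $j$th entry is $1$ exactly when $\bar y_j\ge\theta$. There are at most $n+1$ such vectors, and

$$\bar y=\frac12\int_{-1}^1\xi^\theta\,d\theta .$$

Thus $\langle Py,c_a\rangle>\eta R$ implies $\langle\xi^\theta,\mathcal C(a)\rangle>\eta n$ for one of them. We list-decode these vectors, discard the assignments that do not satisfy the formula, and compute the maximum defining $f(y)$ from those that remain. ■

## 5 Applications

We now turn to the class of mappings treated in [5] and to some special cases of the CSVIP.

### 5.1 Monotone Lipschitz mappings

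Let the mappings $A_i:\mathcal H\to\mathcal H$ be monotone and Lipschitz continuous, with the Lipschitz constant normalized to $1$. We assume that the system becomes consistent after a perturbation of size $\delta$. That is, there are $z\in\bigcap_iK_i$ with $\|z\|\le R$ and vectors $b_i$ with $\|b_i\|\le\delta$ such that

$$\langle A_i(z)+b_i,x-z\rangle\ge0\quad\text{for all }x\in K_i,\ i=1,\dots,N.\tag{5.1}$$

Accuracy is measured by the root mean square $\tilde\rho(x)$ of the natural residuals $\|x-P_{K_i}(x-A_i(x))\|$. A query now returns the values of all $A_i$ and $P_{K_i}$ at a point.

**Theorem 5.1** *Fix $N\ge2$ and $0<\delta\le R/4$, and consider monotone $1$-Lipschitz systems satisfying (5.1).*

*(i) Every accuracy $\varepsilon>2\sqrt{\delta R+\delta^2}$ is reached with a number of queries independent of the dimension.*

*(ii) For fixed $2\delta<\varepsilon<2\sqrt{\delta R+\delta^2}$, it suffices to make $\big(2\sqrt{\delta R}/(\varepsilon-2\delta)+o(1)\big)^d$ queries in $\mathbb R^d$.*

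*(iii) For $\varepsilon>0$ and $d\ge3$, any randomized method that reaches accuracy $\varepsilon$ on every such system with probability at least $1/2$ needs at least*

$$\frac12\Big(\frac{2\sqrt{\delta R}}{(1+2\delta/R)\,\varepsilon}\Big)^{d-2}-1$$

*queries.*

**Proof.** Let $J_i:=(I+A_i+N_{K_i})^{-1}$, where $N_{K_i}$ is the normal cone. The mappings $T_i:=2J_i-I$ are nonexpansive. By (5.1), $z=J_i(z-b_i)$, so $\|z-T_i(z)\|\le2\delta$. Since $J_i(x)=P_{K_i}(x-A_i(J_i(x)))$, we have

$$\|x-P_{K_i}(x-A_i(x))\|\le2\|x-J_i(x)\|=\|x-T_i(x)\|.$$

Thus (i) and (ii) follow from Theorem 3.4 and (1.3), with $2\delta$ in place of $\delta$, provided that the $T_i$ can be evaluated accurately enough.

The point $J_i(x)$ is the fixed point of

$$y\mapsto P_{K_i}\big(y-\tfrac14(y+A_i(y)-x)\big),$$

which is a contraction with constant $\sqrt3/2$. The starting point $y=x$ has error at most $\|x-z\|+\delta$. Errors of size $\eta$ in the values of the $T_i$ change the iterates (3.1) by at most $\eta/\mu$, and these iterates are bounded independently of $d$. So we may aim at an accuracy slightly better than $\varepsilon$ and use a number of inner steps independent of $d$.

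For (iii), put $\mu:=\delta/R$ and $\kappa:=1/(1+2\mu)$, and fix $\varepsilon'>\varepsilon$. Let $\omega$ be uniformly distributed in the ball of radius $R$ in $\mathbb R^{d-2}$. With $w_i$ as in (3.8), take $K_i=\mathbb R^d$ and

$$A_i(y,t):=\kappa\big(\mu y,\ t-h(y)w_i\big),\qquad h(y):=\min\{\varepsilon'/\kappa,\ 2\sqrt\mu\,\|y-\omega\|\}.$$

For increments $(\Delta y,\Delta t)$ we have

$$\langle\Delta A_i,(\Delta y,\Delta t)\rangle\ge\kappa\big(\sqrt\mu\,\|\Delta y\|-\|\Delta t\|\big)^2,\qquad\|\Delta A_i\|^2\le\kappa^2(1+4\mu+\mu^2)\|(\Delta y,\Delta t)\|^2 .$$

So $A_i$ is monotone and $1$-Lipschitz. Condition (5.1) holds at $z=(\omega,0)$. The reference system with $h\equiv\varepsilon'/\kappa$ has $\tilde\rho\ge\varepsilon'$. It differs from instance $\omega$ only where $\|y-\omega\|<\varepsilon'/(2\kappa\sqrt\mu)$. The argument of Claim 2.6 applies with $p=\big(\varepsilon'/(2\kappa\sqrt{\delta R})\big)^{d-2}$. Let $\varepsilon'\downarrow\varepsilon$. ■

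The threshold for this class is therefore $2\sqrt{\delta R}\,(1+O(\delta/R))$.

### 5.2 Set-valued mappings

The CSVIP of [5] allows set-valued mappings. Let $\mathbb B$ be the closed unit ball. Condition (5.1) says that $z$ is an *exact* common solution for the mappings $A_i+\delta\mathbb B$. These mappings have closed, convex and bounded values, are Lipschitz continuous in the Hausdorff metric, and have monotone selections. They are not themselves monotone.

Every common solution for them has $\tilde\rho\le\delta$. By Theorem 5.1(iii) with $\varepsilon=\delta\le R/4$, finding one takes exponentially many queries. In this sense, the monotonicity assumed in [5] cannot be relaxed to the existence of a monotone selection without losing tractability.

### 5.3 The Common Minimizer Problem

The square-root barrier already occurs for gradients.

**Corollary 5.2** *Let $0<\delta\le R/3$ and $d\ge2$. Restrict Problem 1.1 to $T_\pm=I-\nabla g_\pm$, where $g_\pm$ are convex functions on $\mathbb R^d$ with $2$-Lipschitz gradients. Any method that succeeds with probability at least $1/2$ needs at least $\frac12\big(\sqrt{\delta R}/(4\varepsilon)\big)^{d-1}-1$ queries, even if queries also return function values.*

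**Proof.** Fix $\varepsilon'>\varepsilon$, and put $\mu:=\delta/R$ and $\varrho:=4\varepsilon'/\sqrt\mu$. Let $\omega$ be uniformly distributed in the ball of radius $R$ in $\mathbb R^{d-1}$. Set

$$h(y):=\varepsilon'-\varepsilon'\big(1-\|y-\omega\|^2/\varrho^2\big)_+^2,\qquad H(\xi):=\max_{|\theta|\le2\varepsilon'}\big(\theta\xi-\theta^2/2\big),$$

$$g_\pm(y,t):=\tfrac\mu2\|y\|^2+H(t\mp h(y)).$$

We have $\|\nabla h\|\le2\varepsilon'/\varrho=\sqrt\mu/2$, and $\nabla h$ has Lipschitz constant $8\varepsilon'/\varrho^2=\mu/(2\varepsilon')$. Hence $g_\pm$ is a maximum of convex functions, and $\nabla g_\pm$ has Lipschitz constant at most $1+9\mu/4\le2$.

At $(\omega,0)$, both gradients equal $(\mu\omega,0)$, which has norm at most $\delta$. For the reference system with $h\equiv\varepsilon'$,

$$\rho^2\ge\tfrac12\big(H'(t-\varepsilon')^2+H'(t+\varepsilon')^2\big)\ge(\varepsilon')^2 .$$

The two systems, including their function values, agree where $\|y-\omega\|\ge\varrho$. Apply Claim 2.6 with $p=(\varrho/R)^{d-1}$, and let $\varepsilon'\downarrow\varepsilon$. ■

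### 5.4 Two linear programs

If $A_i$ is constant and $K_i$ is a polyhedron, then the $i$th variational inequality is a linear program. Exact common solutions of such programs can be found in polynomial time. The approximate problem is harder.

**Proposition 5.3** *Fix $\eta>0$. The input consists of a rational $\delta\in(0,1)$ and two linear programs, with $T_i(x)=P_{K_i}(x-A_i)$. It is NP-hard to distinguish the case where $\rho\le\delta$ somewhere in the unit ball from the case where $\rho>\delta^{1/2+\eta}$ everywhere.*

**Proof.** Given triples of indices, it is NP-complete to decide whether some $y\in\{-1,1\}^n$ satisfies $y_i+y_j+y_k=-1$ for every triple. This is one-in-three satisfiability without negations [10, Problem LO4]. For $0<\sigma<1$, define in $\mathbb R^n\times\mathbb R^n$

$$K_1:=\{(y,t):t_j\ge\sigma|y_j|\text{ for all }j\},\qquad A_1:=(0,\sigma\mathbf 1),$$

$$K_2:=\{(y,\sigma\mathbf 1):y\in[-1,1]^n\text{ satisfies the equations}\},\qquad A_2:=0 .$$

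The set $K_2$ contains $(-\mathbf 1/3,\sigma\mathbf 1)$. For $x=(y,\sigma\mathbf 1)\in K_2$ we have $T_1(x)=(y,\sigma|y|)/(1+\sigma^2)$, where $|y|$ is taken coordinatewise.

A solution $y\in\{-1,1\}^n$ thus gives a point of norm at most $\sqrt{2n}$ with $\rho\le\sigma^2\sqrt n$.

Suppose that there is no solution. For any $x\in K_2$, the sign vector of $y$ violates some equation by at least $2$. Hence $1-|y_j|\ge2/3$ for some $j$, and so $\|x-T_1(x)\|\ge2\sigma/3$. Since $I-T_1$ is nonexpansive, every point $x$ of the space satisfies

$$\|x-T_1(x)\|+\|x-T_2(x)\|\ge2\sigma/3.$$

Thus $\rho\ge\sigma/3$ everywhere.

Now scale all the data by $1/(2n)$ and put $\delta:=\sigma^2$. In the first case, $\rho\le\delta$ somewhere in the unit ball. In the second, $\rho\ge\sigma/(6n)$ everywhere. This exceeds $\delta^{1/2+\eta}$ when $\sigma=(6n)^{-\lceil1/\eta\rceil}$. ■

## References

[1] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edition, Springer, Cham, 2017.

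[2] F. E. Browder, Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces, *Archive for Rational Mechanics and Analysis* **24** (1967), 82–90.

[3] R. E. Bruck, On the convex approximation property and the asymptotic behavior of nonlinear contractions in Banach spaces, *Israel Journal of Mathematics* **38** (1981), 304–314.

[4] Y. Censor, A. Gibali and S. Reich, A von Neumann alternating method for finding common solutions to variational inequalities, *Nonlinear Analysis* **75** (2012), 4596–4603.

[5] Y. Censor, A. Gibali, S. Reich and S. Sabach, Common solutions to variational inequalities, *Set-Valued and Variational Analysis* **20** (2012), 229–247.

[6] Y. Censor and M. Zaknoon, Algorithms and convergence results of projection methods for inconsistent feasibility problems: a review, *Pure and Applied Functional Analysis* **3** (2018), 565–586.

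[7] P. L. Combettes, Inconsistent signal feasibility problems: least-squares solutions in a product space, *IEEE Transactions on Signal Processing* **42** (1994), 2955–2966.

[8] J. Diakonikolas, Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities, *Proceedings of the 33rd Conference on Learning Theory*, 2020.

[9] S. Dobzinski and J. Vondrák, From query complexity to computational complexity, *Proceedings of the 44th ACM Symposium on Theory of Computing*, 2012.

[10] M. R. Garey and D. S. Johnson, *Computers and Intractability*, Freeman, San Francisco, 1979.

[11] V. Guruswami and M. Sudan, List decoding algorithms for certain concatenated codes, *Proceedings of the 32nd ACM Symposium on Theory of Computing*, 2000.

[12] D. V. Hieu, P. K. Anh and L. D. Muu, Modified hybrid projection methods for finding common solutions to variational inequality problems, *Computational Optimization and Applications* **66** (2017), 75–96.

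[13] M. D. Hirsch, C. H. Papadimitriou and S. A. Vavasis, Exponential lower bounds for finding Brouwer fixed points, *Journal of Complexity* **5** (1989), 379–416.

[14] U. Jang and E. K. Ryu, Higher-order derivatives do not accelerate the computation of fixed points, arXiv:2607.05947, 2026.

[15] M. D. Kirszbraun, Über die zusammenziehende und Lipschitzsche Transformationen, *Fundamenta Mathematicae* **22** (1934), 77–108.

[16] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[17] J. Park and E. K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, *Proceedings of the 39th International Conference on Machine Learning*, 2022.

[18] A. Risteski and Y. Li, Algorithms and matching lower bounds for approximately-convex optimization, *Advances in Neural Information Processing Systems* **29**, 2016.

[19] C. A. Rogers, Covering a sphere with spheres, *Mathematika* **10** (1963), 157–164.
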